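# How Much of a House-Swapping Market Can Be Cleared?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider house-swapping markets with $n$ agents in which houses come in identical copies and agents rank house types strictly. The strict core of such a market may be empty. We show that some $\Omega(\sqrt{n\log n})$ agents always form a submarket with a non-empty strict core, and we construct markets in which no submarket of larger order has one. If all agents may trade, subject to individual rationality and one price per type, then $\Omega(n^{2/3}/\log^3 n)$ agents can always receive their favorite affordable type, and in some markets only $O(n^{2/3})$ can. Both guarantees are attained in polynomial time. Unless NP = ZPP, the two maxima cannot be approximated in polynomial time within $n^{1/2-\varepsilon}$ and $n^{1/3-\varepsilon}$, respectively, and these exponents are tight.

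## 1 Introduction

In the house-swapping market of Shapley and Scarf (1974) with strict preferences, Top Trading Cycles (TTC) finds the unique strict core allocation (Roth and Postlewaite, 1977). Sandholtz and Tai (2023) allow identical copies of houses, which they call "objective indifferences." Their House Top Trading Segments algorithm (HTTS) clears the market one group of house types at a time. If supply and demand differ in some group, it stops, and the strict core is empty. We ask how much of the market an improved algorithm could still clear.

The closest earlier work concerns equilibrium prices. Fekete, Skutella and Woeginger (2003) show that when copies must share a price, deciding whether an equilibrium exists is NP-complete. Cechlárová and Fleiner (2010) give a polynomial algorithm for strict preferences over types. Cechlárová and Schlotter (2010) study how many agents can be *satisfied*, meaning that they receive a favorite affordable type, and show that the optimum is NP-hard to compute. Cechlárová and Jelínková (2011) give a 2-approximation for trichotomous preferences. For general preferences, they prove hardness of approximation below the factor 1.2, or 1.5 under the Unique Games Conjecture. We know of no stronger bounds for this problem. Schlotter, Biró and Fleiner (2021) prove polynomial-factor hardness for a different objective, the number of agents who trade in a weak core allocation.

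We study two ways to clear part of a market. The first is to remove agents, with their houses, until HTTS succeeds. We show that the number of agents who can be retained in the worst case is $\Theta(\sqrt{n\log n})$. Thus identical copies can force the removal of almost everyone. The second is to maximize the number of satisfied agents while allowing unsatisfied agents to make individually rational trades. This raises the worst case to $n^{2/3}$, up to logarithmic factors.

Our guarantees give approximation algorithms with ratios $O(\sqrt{n/\log n})$ and $O(n^{1/3}\log^3 n)$. We prove that both exponents are optimal unless NP = ZPP. For the problem of Cechlárová and Jelínková, we also prove hardness within $n^{1/8-\varepsilon}$ assuming only P ≠ NP.

## 2 Model

A market $M=(I,H,E,\succsim)$ has a set $I$ of $n$ agents, a set $H$ of house types, and a surjective endowment map $E:I\to H$. Each agent $i$ ranks $H$ strictly. Her favorite type in $R\subseteq H$ is $B_i(R)$. An allocation $\mu:I\to H$ assigns each type to as many agents as own it. It is in the **strict core** if no coalition can redistribute its endowments so that all members are weakly better off and one is strictly better off. We write $[b]=\{1,\dots,b\}$.

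**Definition 1.** The **submarket** on $J\subseteq I$ consists of the agents $J$, their houses, and their preferences over $E(J)$. Let $\operatorname{sub}(M)$ be the largest number of agents in a submarket with a non-empty strict core.

Now give each type a price. If nobody receives a type dearer than her own, then everybody receives a type of exactly the same price, because total value is conserved. Only the order of prices matters.

**Definition 2.** A **solution** is an ordered partition $(H_1,H_2,\dots)$ of $H$ into **segments**, from dearest to cheapest, together with an allocation $\mu$ such that $\mu(i)\succsim_i E(i)$ and $\mu(i)$ lies in the segment of $E(i)$, for every $i$. Let $R_d=\bigcup_{d'\ge d}H_{d'}$. An agent with $E(i)\in H_d$ is **satisfied** if $\mu(i)=B_i(R_d)$. Let $\operatorname{sat}(M)$ be the largest number of satisfied agents in a solution.

A solution is **clean** if every unsatisfied agent keeps her own type. Any solution of a submarket extends to $M$: put the absent types in a new first segment, and let the absent agents keep their houses. This preserves satisfaction and cleanness. In particular, deleting agents cannot increase $\operatorname{sat}$, and it clearly cannot increase $\operatorname{sub}$.

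The next lemma adapts the familiar link between the strict core and prices.

**Lemma 1.** *The largest number of satisfied agents in a clean solution is $\operatorname{sub}(M)$.*

*Proof.* Let $J$ be the satisfied agents of a clean solution. Then $\mu$ restricts to an allocation of the submarket on $J$. For $i\in J$, a type weakly preferred to $\mu(i)$ costs at least as much as $E(i)$, and a strictly preferred type costs more. A blocking coalition would therefore receive more value than it owns.

Conversely, let $\mu$ be in the strict core of the submarket on $J$. On $E(J)$, draw an arc $(E(i),h)$ whenever $i\in J$ and $h\succsim_i\mu(i)$. Take the strongly connected components as segments, ordered so that no arc leads to a later one. The arcs $(E(i),\mu(i))$ decompose into cycles, so each stays in a segment. An arc with $h\succ_i\mu(i)$ lies on no cycle, since such a cycle would block. Hence it leads to a dearer segment. All agents in $J$ are therefore satisfied, and we extend the solution to $M$. ∎

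## 3 Directed Graphs

We collect the standard facts that we use. Paths and cycles do not repeat vertices. A single vertex is a path, and a self-loop is a cycle.

The **strongly connected components (SCCs)** of a directed graph can be ordered so that no arc leads to a later component. The first is then a **sink SCC**, which no arc leaves.

In a solution, an agent **moves** if $\mu(i)\ne E(i)$. The arcs $(E(i),\mu(i))$ of the moving agents decompose into cycles of types. We fix one decomposition and call its members **trading cycles**. Each lies in one segment.

We use **flow integrality** in the following form. Suppose paths carry nonnegative weights, the total weights starting and ending at each vertex are integers, and the total weight through each vertex is at most an integer $c$. Then one can find, in polynomial time, a multiset of paths in the same graph with those start and end counts and with at most $c$ paths through each vertex.

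Finally, let $\alpha(G)$ be the independence number of an undirected graph $G$ on $N$ vertices. For every fixed $0<\eta<1/2$, it is NP-hard to distinguish $\alpha(G)\ge N^{1-\eta}$ from $\alpha(G)\le N^\eta$ (Håstad, 1999; Zuckerman, 2007).

## 4 Results

We begin with an algorithm that finds a large clean solution. Like HTTS, it works in a sink SCC of a graph on types. It clears part of the supply along one cycle, chosen to balance the volume of trade against the number of types used up.

**Algorithm 1 (Partial Trading Cycles).** The input is a set $R_1$ of types, each with at least $k$ owners. For $1\le q\le r$, let
$$\tau_r(q)=\frac{k}{2(r-q+1)}\sum_{j=q}^r\frac1j .$$

*Step $d$.* Let $r=|R_d|$.

- (a) For each $h\in R_d$, count for each $x\in R_d$ the owners $i$ of $h$ with $B_i(R_d)=x$. Sort these counts in decreasing order. Choose $q(h)$ such that the $q(h)$-th count is at least $\tau_r(q(h))$, and draw arcs from $h$ to the first $q(h)$ types.
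- (b) In a sink SCC, choose $h^*$ with $q(h^*)$ largest. Let $H_d$ be the set of types on a shortest cycle through $h^*$.
- (c) For each arc $(h,x)$ of this cycle, give $x$ to $\lceil\tau_r(q(h^*))\rceil$ owners of $h$ whose favorite in $R_d$ is $x$. The other owners of types in $H_d$ keep their houses. Continue with $R_{d+1}=R_d\setminus H_d$ if it is non-empty.

**Theorem 1.** *Consider markets with $n\ge2$ agents and strict preferences over types.*

1. *In every market, a submarket of $\Omega(\sqrt{n\log n})$ agents with a non-empty strict core can be found in polynomial time. For every $n$, some market has $\operatorname{sub}(M)=O(\sqrt{n\log n})$.*
2. *In every market, a solution satisfying $\Omega(n^{2/3}/\log^3n)$ agents can be found in polynomial time. For every $n$, some market has $\operatorname{sat}(M)=O(n^{2/3})$.*
3. *Fix $\varepsilon>0$. Unless NP = ZPP, no polynomial-time algorithm approximates $\operatorname{sub}$ within a factor $n^{1/2-\varepsilon}$, or $\operatorname{sat}$ within a factor $n^{1/3-\varepsilon}$. Unless P = NP, none approximates $\operatorname{sat}$ within a factor $n^{1/8-\varepsilon}$.*

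**Remark 1.** The guarantee in Claim 2 also holds when agents may be indifferent between types, since we can first break ties arbitrarily. The results on $\operatorname{sat}$ therefore also cover general preferences.

The following example shows the obstruction behind our constructions.

**Example 1.** There are three types, each with two owners.

| Type owned | First owner | Second owner |
|---|---|---|
| 1 | $2\succ3\succ1$ | $3\succ2\succ1$ |
| 2 | $1\succ3\succ2$ | $1\succ3\succ2$ |
| 3 | $1\succ2\succ3$ | $1\succ2\succ3$ |

Everyone else wants type 1, while its owners disagree about what they want. If the first segment omits type 1, or contains only type 1, its owners are unsatisfied. If it contains all types, four agents demand two houses. If it is $\{1,2\}$, a clean solution allows only one swap in it, and likewise for $\{1,3\}$. So a clean solution leaves at least two agents unsatisfied. The owners of 2 and 3 can swap among themselves, so $\operatorname{sub}(M)=4$.

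With segments $\{1,2\},\{3\}$, the second owner of 1 could accept type 2 without being satisfied. This permits a second swap, and $\operatorname{sat}(M)=5$.

### 4.1 Proof of Theorem 1: Guarantees

*Proof of Claim 1, guarantee.* Let $\phi(r)=\sum_{j\le r}1/j$. We first check that Algorithm 1 is well defined. We have $\sum_q\tau_r(q)=kT_r/2$, where
$$T_r=\sum_{\ell,j\le r,\ \ell+j>r}\frac1{\ell j}.$$
Passing from $T_{r-1}$ to $T_r$ adds the terms with $\ell=r$ or $j=r$, which total $2\phi(r-1)/r+1/r^2$. It removes those with $\ell+j=r$, which total $2\phi(r-1)/r$. Thus $T_r=\sum_{j\le r}j^{-2}<2$. The counts in part (a) sum to at least $k$, so $q(h)$ exists. Since $\tau_r$ is decreasing, every arc of the chosen SCC has count at least $\tau_r(q(h^*))$. So part (c) can be carried out.

A shortest cycle through $h^*$ contains exactly one out-neighbor of $h^*$. Its length $\ell$ therefore satisfies $q(h^*)\le r-\ell+1$. The step satisfies at least
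$$\ell\,\tau_r(r-\ell+1)=\frac k2\bigl(\phi(r)-\phi(r-\ell)\bigr)$$
agents. Summing over steps gives a clean solution with at least $k\phi(|R_1|)/2$ satisfied agents.

Let the supplies of the types be $k_1\ge\dots\ge k_m$. For each $r$, run the algorithm on the first $r$ types with $k=k_r$. Also run TTC on a submarket with one owner of each type. Let $s$ be the size of the best submarket found. Then $s\ge m$ and $k_r\le2s/\phi(r)$, so
$$n\le 2s\sum_{r\le s}\frac1{\phi(r)}=O\!\left(\frac{s^2}{\log 2s}\right).$$
Since also $n\le2s^2$, we obtain $s=\Omega(\sqrt{n\log n})$. ∎

For Claim 2, we show that either many agents can trade using few types, or the types can be priced so that many agents are satisfied without trading. The argument uses ball growing, as in Seymour (1995) and Leighton and Rao (1999).

Suppose for now that there are $m\ge2$ types, each with exactly $k$ owners. Put $\lambda=\lceil\log_2m\rceil+1$ and $\delta=1/(8\lambda)$. Let $w(h,x)$ be the number of owners of $h$ who strictly prefer $x$ to $h$. Let $G_c(R)$ be the graph on $R$ with arcs $(h,x)$ for $w(h,x)\ge c$.

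**Lemma 2.** *Given a non-empty $R\subseteq H$ and an integer $1\le c\le k$, we can find one of the following in polynomial time.*

- *(a) A non-empty $S\subseteq R$ and an individually rational reallocation among the owners of $S$ in which $\Omega(c|S|/\lambda^7)$ agents receive $B_i(R)$.*
- *(b) Sets $Z\subseteq Q\subseteq R$ with $Q\neq\emptyset$ and $|Z|\le2\delta|Q|$, such that each SCC of $G_c(R\setminus Z)$ that meets $Q$ has at most $|R|/2$ types.*

*Proof.* Let $r=|R|$. We consider only owners of $R$, and "favorite" means favorite in $R$.

*Selecting agents.* Since $\phi(r)\le\lambda$, for some $q$ there are $q$ types, called targets, that are each the favorite of at least $kr/(q\lambda)$ agents. We build a set $T$ of agents in $t=\lceil q/(4\lambda)\rceil$ rounds, using owners of one new type per round. A target is *full* once it is the favorite of at least $k$ members of $T$.

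Before any round, fewer than $q/(4\lambda)$ types have been used, so fewer than $q/2$ targets are full. At least $kr/(2\lambda)$ agents thus have a non-full target as their favorite, and fewer than $kr/(4\lambda)$ of them own a used type. Hence some unused type has at least $k/(4\lambda)$ such owners. Add them to $T$.

Let $Y$ consist of the targets and the used types. Then $|Y|\le q+t\le5\lambda t$, so
$$|T|\ge \frac{k|Y|}{20\lambda^2}.\tag{1}$$
Each type is the endowment of at most $k$ members of $T$ and the favorite of at most $2k$.

*Finding return paths.* Let $L=\lambda/\delta$. Initially all types in $R$ are active and $Z=\emptyset$. Process the agents $i\in T$ in turn, skipping $i$ if $E(i)$ or $B_i(R)$ is inactive. In the graph $G_c$ on the active types, consider the types reachable from $B_i(R)$ within $L$ arcs, and the types that reach $E(i)$ within $L$ arcs.

- If these two balls meet, record $i$ together with a path from $B_i(R)$ to $E(i)$ that has at most $3L$ types. Deactivate every type that now lies on $c$ recorded paths, and add it to $Z$.
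- Otherwise, one ball has at most $r/2$ types. Let $U_j$ be the ball of radius $j$ with the same center and direction. Since $(1+\delta)^L\ge2^\lambda>m$, some $j<L$ has $|U_{j+1}|\le(1+\delta)|U_j|$. Deactivate $U_{j+1}$, and add $U_{j+1}\setminus U_j$ to $Z$.

At the end, let $Q$ be the set of inactive types and $g$ the number of recorded agents. Every unrecorded member of $T$ has her endowment or favorite in $Q$. Therefore
$$|T|\le g+3k|Q|,\qquad |Z|\le\delta|Q|+3Lg/c.\tag{2}$$

Consider an SCC of $G_c(R\setminus Z)$ that meets $Q$, and the first time one of its types is deactivated. That type belongs to an inner ball $U_j$. The SCC was entirely active and avoids $U_{j+1}\setminus U_j$, so it lies within $U_j$. It thus has at most $r/2$ types.

Let $\Lambda=360\lambda^2L/\delta=O(\lambda^5)$. If $g<c|Y|/\Lambda$, then (1) gives $g\le|T|/2$. By (2), $|Q|\ge|Y|/(120\lambda^2)$, so $3Lg/c\le\delta|Q|$. This is outcome (b).

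*Using few types.* Suppose instead that $g\ge c|Y|/\Lambda$. Consider nonnegative weights on the recorded paths that preserve the number of paths starting and ending at each type of $Y$, and put weight at most $c$ through each type. These weights form a polytope containing the all-ones vector. Their total is always $g$, so at most $3Lg/c$ capacity constraints can be tight. A vertex of the polytope therefore has at most $2|Y|+3Lg/c$ positive weights. Let $S$ be the union of the corresponding paths. Then
$$|S|\le3L(2\Lambda+3L)\,g/c=O(\lambda^7g/c).$$

By flow integrality, $G_c(S)$ contains $g$ paths with the original start and end counts and at most $c$ paths through each type. Give each recorded agent her favorite. For each use of an arc $(h,x)$ by these paths, give $x$ to a not yet assigned owner of $h$ who prefers it to $h$. There are at least $c$ candidates, and at most $c$ owners of $h$ are needed in total, including the recorded ones. Everyone else keeps her house. Each type is given up and received once per path through it, so this is a reallocation. It gives outcome (a). ∎

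*Proof of Claim 2, guarantee.* We first satisfy $\Omega(k\sqrt m/\lambda^{9/2})$ agents when all supplies equal $k$. Let $\theta=\lceil k\sqrt m\,\lambda^{7/2}\rceil$. Starting with $W=H$, process a set $W$ of at least two types as follows.

Put $c=\lceil\theta/|W|\rceil$. If $c>k$, then $G_c(W)$ has no arcs, and we split $W$ into singletons in any order. Otherwise, start with $R=W$ and apply Lemma 2 repeatedly until $R$ is empty. In outcome (a), make $S$ the next segment and carry out its trades. In outcome (b), make $Q$ the next segment, without trades. In either case, remove the segment from $R$.

If the sets $S$ contain at least $\delta|W|$ types in total, this solution satisfies $\Omega(c\delta|W|/\lambda^7)=\Omega(\theta/\lambda^8)$ agents, and we are done. Otherwise, abandon it and delete from $W$ all the sets $S$ and $Z$, at most $3\delta|W|$ types. Every SCC of $G_c$ on the remaining types has size at most $|W|/2$, by outcome (b) for the first $Q$ that it meets. Order these SCCs so that no arc leads to a later one, and process each non-singleton recursively.

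Suppose the recursion ends without success. It has at most $\lambda$ levels, so at most $3\delta\lambda m<m/2$ types are deleted. The survivors are linearly ordered. If $h$ precedes $x$ and they were separated when processing $W$, then $w(h,x)<\theta/|W|$. Hence
$$\sum_{h\text{ before }x}w(h,x)\le\sum_W\theta|W|\le\theta m\lambda.$$

Select each survivor independently with probability $p=k/(4\theta\lambda)$. Put all unselected types in the first segment, followed by the selected types as singleton segments in their order. Make no trades. An owner of a selected type is satisfied unless she prefers a later selected type. The number satisfied is thus at least $k$ times the number of selected types, minus the sum of $w(h,x)$ over selected pairs with $h$ before $x$. This expression has expectation at least
$$\frac{pkm}2-p^2\theta m\lambda=\frac{k^2m}{16\theta\lambda}=\Omega\!\left(\frac{k\sqrt m}{\lambda^{9/2}}\right).$$
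The method of conditional expectations finds such a selection deterministically.

For general supplies $k_1\ge\dots\ge k_m$, apply this result to $k_r$ owners of each of the first $r$ types, for every $r$. The case $r=1$ is trivial. Also run TTC with one owner per type. The best value $s$ satisfies $s\ge m$ and $k_r=O(s\,r^{-1/2}\log^{9/2}n)$. Summing gives $n=O(s^{3/2}\log^{9/2}n)$, as required. ∎

### 4.2 Proof of Theorem 1: Constructions

We need the disagreement in Example 1 to persist however the types are priced. The following random rankings achieve this. They are in the spirit of min-wise independent permutations (Broder, Charikar, Frieze and Mitzenmacher, 2000), but we need bounds only in total along a chain of sets.

Let $b\ge3$ and $k\le b$. For all $h,x\in[b]$, draw independent uniform permutations $\sigma_{h,x}$ of $[k]$. A **label** is a pair $(h,j)\in[b]\times[k]$. Its **choice** from a non-empty $V\subseteq[b]$ is the $x\in V$ minimizing $\sigma_{h,x}(j)$, with ties going to the smaller $x$. It **$t$-avoids** $V$ if $\sigma_{h,x}(j)>t$ for all $x\in V$.

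**Lemma 3.** *With probability at least $9/10$, the following hold simultaneously for all chains $[b]\supseteq V_1\supsetneq\dots\supsetneq V_q$ and all distinct $a_1,\dots,a_q\in[b]$, where $V_{q+1}=\emptyset$.*

- *(A) At most $O(b+k\log b)$ labels $(a_d,j)$ have a choice from $V_d$ that lies outside $V_{d+1}$.*
- *(B) At most $O(k^2+k\log^2b)$ labels $(a_d,j)$ 1-avoid $V_d$.*

*Proof.* Fix a set $F\subseteq[b]$ of size $r$ and an integer $1\le t\le k$. A uniform permutation sends $u$ given elements of $[k]$ above $t$ with probability at most $(1-t/k)^u$. By independence, any $y$ given labels all $t$-avoid $F$ with probability at most $e^{-ytr/k}$.

Let $\mathcal C$ be a set of at most $\nu$ labels determined by the permutations $\sigma_{a,x}$ with $x\notin F$. The probability that at least $y$ of them $t$-avoid $F$ is at most $(e\nu/y)^ye^{-ytr/k}$. So, except with probability $b^{-8r}$, the number that do is at most
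$$\frac{16k\ln b}{t}+e\nu\, e^{-tr/(2k)}.\tag{3}$$
We apply this to two kinds of sets.

- The set $A\times[k]$, for $1\le|A|\le r$, with $t=1$ and $\nu=rk$.
- The set $\mathcal C(P,t)=\{(a,j):\sigma_{a,x}(j)\le2t\text{ for some }(a,x)\in P\}$, with $t<k$ and $\nu=2tr$. Here $P$ is a non-empty set of at most $r$ pairs $(a,x)$ with $x\notin F$.

For each $r$ there are at most $b^{4r}$ cases, including the choice of $F$. Thus (3) holds in all cases with probability at least $1-\sum_rb^{-4r}>9/10$.

Now fix a chain. Enumerate $V_1$ as $x_1,x_2,\dots$ so that every $V_d$ is an initial segment, and let $F_r=\{x_1,\dots,x_r\}$. Below, $r$ ranges over powers of two. We use that $\sum ze^{-z}=O(1)$ over any positive geometric sequence of ratio two.

For (B), at most $r$ sets have $r\le|V_d|<2r$, and all contain $F_r$. By (3), they contribute at most $16k\ln b+erk\,e^{-r/(2k)}$ labels. The empty set contributes at most $k$. Summing over $r$ proves (B).

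For (A), put $a(x)=a_d$ for $x\in V_d\setminus V_{d+1}$. At most $k$ counted labels choose $x_1$. Consider those that choose some $x_s$ with $r<s\le2r$, and let $P$ be the set of pairs $(a(x_s),x_s)$ for these $s$. Call $\sigma_{a(x_s),x_s}(j)$ the rank of such a label. Let $t_0=\lceil\sqrt{b/r}\rceil$. At most $rt_0$ of the labels have rank at most $t_0$. A label with rank in $(t,2t]$ lies in $\mathcal C(P,t)$, and it $t$-avoids $F_r$ because it chose $x_s$ from a set containing $F_r$. Summing (3) over $t=t_0,2t_0,4t_0,\dots$ bounds the contribution of this $r$ by
$$O\bigl(\sqrt{br}+k\sqrt{r/b}\,\log b+k\bigr).$$
Summing over $r\le b$ proves (A). ∎

A **cloud** is a set of $b$ types, identified with the positions $[b]$, in which position $h$ has $k$ owners labeled $(h,j)$. Each owner has two lists of types in her cloud.

- Her **full list** is $1,\dots,h-1$, followed by all $x>h$ in increasing order of $\sigma_{h,x}(j)$, with ties going to the smaller $x$.
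- Her **short list** is $1,\dots,h-1$, followed by the $x>h$ with $\sigma_{h,x}(j)=1$.

Given a solution and a cloud $C$, call $a\in C\cap H_d$ a **hub** if it is the lowest position in $C\cap R_d$. The hubs of $C$ are distinct, and their sets $(C\cap R_d)\setminus\{a\}$ strictly decrease. When the conclusions of Lemma 3 hold, each cloud therefore has the following properties. Here $H_d$ is the segment of the hub in question.

- **(H1)** In total, $O(b+k\log b)$ owners of hubs receive the first type on their full list that lies in $R_d$.
- **(H2)** In total, $O(k^2+k\log^2b)$ owners of hubs have no type on their short list in $R_d$.
- **(H3)** At most $|H_d|$ owners of any one hub receive a type on their short list.

Property (H1) follows from (A), because the type received lies in $H_d$. Property (H2) follows from (B). Property (H3) holds because each $x>a$ is on the short list of exactly one owner of $a$.

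*Proof of Claim 1, construction.* Take one cloud. Each agent ranks her full list and then her own type. Consider a clean solution. An agent is satisfied without moving only if her type is the only affordable one, which accounts for at most $k$ agents. Owners of hubs who move are satisfied, so (H1) bounds their number. Every other satisfied agent receives a hub, vacated by one of those owners. By Lemma 1,
$$\operatorname{sub}(M)=O(b+k\log b).$$
For large $n$, take $b=\lceil\sqrt{n\ln n}\rceil$ and $k=\lceil n/b\rceil$, and delete agents until $n$ remain. ∎

*Proof of Claim 2, construction.* Take one cloud. Each agent ranks her short list, then her own type, then the rest. In any solution, at most $b$ owners of hubs move, by (H3). Hence at most $b$ other agents receive a hub, which is their only way to be satisfied. Property (H2) bounds the owners of hubs who are satisfied without moving. Thus
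$$\operatorname{sat}(M)=O(b+k^2+k\log^2b).$$
Take $k=\lceil n^{1/3}\rceil$ and $b=k^2$, and delete agents until $n$ remain. ∎

### 4.3 Proof of Theorem 1: Hardness

We join clouds in a ring so that large-scale trade is possible only when the prices encode a large independent set. We amplify the gap using words of vertices, as in graph product reductions (Berman and Schnitger, 1992).

*Proof of Claim 3.* Fix a small $\eta>0$ and a multiple $\ell\ge1/\eta$ of three. Let $G$ be a graph on $[N]$, and write $\alpha=\alpha(G)$. Adding vertices adjacent to all others, we may assume that $N$ is a power of two. Let $b=N^\ell$, and identify positions with words of length $\ell$ over $[N]$. Then $N\le b^\eta$, and it is NP-hard to distinguish $\alpha^\ell\ge2^{-\ell}b^{1-\eta}$ from $\alpha^\ell\le b^\eta$.

*The ring.* There are $\kappa=2N+3$ clouds, all using the same permutations $\sigma$. Layer $0$ is an **entry** cloud. For $v\in[N]$, layer $v$ consists of two clouds $C_v^+$ and $C_v^-$. Layer $N+1$ is an **exit** cloud, and layer $N+2$ is a cloud $X$. A word **forbids** $C_v^-$ for each of its letters $v$, and $C_u^+$ for each neighbor $u$ of one of its letters.

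Given permutations $\rho_1,\dots,\rho_k$ of $[b]$, the **forward list** of an owner $(h,j)$ is as follows.

- In layers $0,\dots,N$: the types at position $h$ in the next layer, with $+$ before $-$.
- In the exit cloud: position $\rho_j(h)$ of $X$.
- In $X$: all types in the clouds that $h$ forbids, cloud by cloud in increasing order of position, followed by position $\rho_j^{-1}(h)$ of the entry cloud.

In the market $M_1$, every agent ranks her forward list and then her full list. In the market $M_2$, owners in $X$ rank their forward list and then their short list, while all others rank their short list and then their forward list. In both markets, the agent's own type comes next, followed by all unlisted types.

*Large independent sets.* We claim that, for any permutations,
$$\operatorname{sub}(M_1)\ge\alpha^\ell k\quad\text{and}\quad\operatorname{sat}(M_2)\ge\alpha^\ell k.\tag{4}$$
Let $A$ be a maximum independent set. Select $C_v^+$ for $v\in A$ and $C_v^-$ for $v\notin A$. Put the unselected clouds of layers $1,\dots,N$ in the first segment, and all other types in the second. Words in $A^\ell$ forbid no selected cloud.

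For $x\in A^\ell$ and $j\in[k]$, let $h=\rho_j^{-1}(x)$. Form a trading cycle from the owner $(x,j)$ in $X$ and the owners $(h,j)$ in the entry cloud, the selected clouds and the exit cloud. These cycles use disjoint agents. Their agents in $X$ are satisfied in both markets, and all their agents are satisfied in $M_1$. This proves (4).

*Entry moves.* An **entry move** is a move by a satisfied owner in $X$ to the entry cloud. We claim that any solution of either market has at most $\alpha^\ell k$ of them.

Outside $X$, each move stays in its cloud or advances one layer. So a segment containing an entry move meets every layer. Let $H_{d^*}$ be the last segment meeting every layer, and for each $v$ select a cloud of layer $v$ that meets it. Let $A$ consist of the vertices $v$ for which $C_v^+$ is selected and $C_u^-$ is selected for all neighbors $u$. This set is independent. An agent making an entry move can afford a type in every selected cloud, so her word forbids none of them. Her word therefore lies in $A^\ell$, which proves the claim.

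*Bounding $\operatorname{sub}(M_1)$.* Take $k=b$ and $\rho_j(h)=h+j \pmod b$. Assume the conclusions of Lemma 3, and consider a clean solution. Every move is one of the following:

- an entry move;
- an *advance* to the next layer;
- a move to a hub along a full list or into a forbidden cloud;
- a *spreading* move, by an owner of a hub along her full list.

By (H1), there are $O(\kappa b\log b)$ spreading moves.

Call a trading cycle *plain* if it has no entry or spreading move. Its moves within a cloud lower the position, so it is not confined to one cloud. It therefore passes through $X$ and leaves $X$ for a hub $a$ in one of the layers $1,\dots,N$. From there until the exit cloud, each type determines the next, because all its owners have the same forward list and the same lower positions. So $a$ determines the first exit type $z$ that the cycle reaches. The cycle then enters $X$ from $z$ or from the hub of the exit cloud.

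The owners of one exit type have distinct forward types, so at most $|H_d|$ of them can advance within $H_d$. Since $H_d$ has at most $\kappa$ hubs, it has at most $2\kappa|H_d|$ plain cycles. The total number of trading cycles is therefore at most $\alpha^\ell b+O(\kappa^2b\log b)$.

Each cycle has at most $2\kappa$ moves to or from hubs, and at most $N+2$ advances can be consecutive. An agent satisfied without moving owns the only affordable type of her cloud, so there are at most $\kappa b$ such agents. Together these bounds give
$$\operatorname{sub}(M_1)=O(N^2\alpha^\ell b+N^4b\log b).\tag{5}$$

*Bounding $\operatorname{sat}(M_2)$.* Take $k=\lfloor\sqrt b\rfloor$, and again assume the conclusions of Lemma 3. For a set $S$ of types, let $f(S)$ count the exit owners whose own type and forward type both lie in $S$.

A satisfied agent who does not own a hub either receives a hub or makes an entry move. By (H2), $O(\kappa b)$ owners of hubs are satisfied without moving. At most $k$ trading cycles pass through a given hub in $H_d$. At most $|H_d|$ of them stay in its cloud, by (H3). Each of the others contains a move from the exit cloud to $X$, so there are at most $f(H_d)$ of those. The number of satisfied agents is thus at most
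$$\alpha^\ell k+O(\kappa b)+2\kappa\sum_d\min\{k,\ |H_d|+f(H_d)\}.\tag{6}$$

Draw the $\rho_j$ independently and uniformly. Fix $s\le k$ exit positions and $s$ positions of $X$, and let $y=\lceil8s\ln b\rceil$. The probability that at least $y$ owners of the first set have forward types in the second is at most
$$\binom{sk}{y}\left(\frac sb\right)^y\le\left(\frac{es}y\right)^y\le b^{-8s}.$$
There are at most $b^{2s}$ such pairs of sets. So, with probability at least $9/10$, we have $f(S)\le8|S|\ln b$ whenever $|S|\le k$. Every minimum in (6) is then $O(|H_d|\log b)$, and
$$\operatorname{sat}(M_2)\le\alpha^\ell k+O(N^2b\log b).\tag{7}$$

*A deterministic version of $M_2$.* Take $k=b^{1/3}$, which is a power of two. Identify positions also with $\mathbb F_k^3$, and owner indices with $\mathbb F_k$. Put $x>h$ on the short list of $(h,j)$ exactly when $\langle h,x\rangle=j$. Property (H3) still holds.

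For a uniform label $(h,j)$, the events $\langle h,x\rangle=j$ are pairwise independent over $x$, each with probability $1/k$. By Chebyshev's inequality, for any $r$ positions, at most $k^5/r$ labels satisfy none of these equations. The proof of (B) now gives the bound $k+\sum_r\min\{rk,k^5/r\}=O(b)$ in (H2), where $r$ ranges over powers of two. So (6) remains valid.

With $\rho_j(h)=h+j\pmod b$, computed on the integer indices, we have $f(S)\le|S|^2$. Each minimum in (6) is at most $\sqrt{2k}\,|H_d|$, and
$$\operatorname{sat}(M_2)\le\alpha^\ell k+O(N^2b\sqrt k).\tag{8}$$

*The gaps.* Bounds (4), (5), (7) and (8) give the following values.

| Problem | Agents $n$ | Large $\alpha$ | Small $\alpha$ |
|---|---|---|---|
| $\operatorname{sub}(M_1)$ | $O(b^{2+\eta})$ | $\Omega(b^{2-\eta})$ | $O(b^{1+4\eta}\log b)$ |
| $\operatorname{sat}(M_2)$, random | $O(b^{3/2+\eta})$ | $\Omega(b^{3/2-\eta})$ | $O(b^{1+2\eta}\log b)$ |
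| $\operatorname{sat}(M_2)$, deterministic | $O(b^{4/3+\eta})$ | $\Omega(b^{4/3-\eta})$ | $O(b^{7/6+2\eta})$ |

For small enough $\eta$ and large $N$, the gaps exceed $n^{1/2-\varepsilon}$, $n^{1/3-\varepsilon}$ and $n^{1/8-\varepsilon}$, respectively. All three markets are built in polynomial time.

In the first two rows, the bound for large $\alpha$ always holds, and the bound for small $\alpha$ holds with probability at least $4/5$. An approximation algorithm would therefore give NP ⊆ coRP, and hence NP = ZPP. In the last row, it would give P = NP. ∎

## 5 Conclusion

We have determined how much of a market with objective indifferences can be cleared when its strict core is empty. Removing agents until the strict core is non-empty retains $\Theta(\sqrt{n\log n})$ of them in the worst case. Letting unsatisfied agents make individually rational trades raises the worst-case number of satisfied agents to between $\Omega(n^{2/3}/\log^3n)$ and $O(n^{2/3})$. Unless NP = ZPP, the best polynomial-time approximation ratios for the two problems have exponents exactly $1/2$ and $1/3$. It remains open whether the factor $\log^3n$ can be removed, and whether P ≠ NP suffices for the tight exponents.
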